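# Minimax rates for group context trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group context tree model describes $L$ independent stationary processes, each observed $n$ times, with a common context tree and unrelated transition probabilities. Existing guarantees improve on those for one process by at most a logarithmic factor. We determine how much the group really helps, both for recovering the tree and for estimating the average transition probabilities uniformly over pasts, when the processes are non-null chains of infinite order.

Under geometric continuity the gain is polynomial. Up to logarithmic factors, the effective sample size is $n\sqrt L$ for the tree and $nL$ for the average, as soon as $n$ exceeds a power of $\log L$. Under continuity rates $k^{-\alpha}$ the gain saturates. For $\alpha>1$, both minimax rates are of exact order $\min\{\log(nL),(\log n)^{1+\alpha}\}^{-\alpha}$. For the tree this remains true for all $\alpha>1/2$. For the average there is a phase transition at summability: if $\alpha<1$, the rate is $(\log n)^{-\alpha}$ for every $L$.

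The estimators use contexts that almost none of the processes visit. Saturation is proved by constructing populations with different memory and identical sample laws. As an application, we find the order of the worst-case identified set for average marginal dynamic effects in discrete choice models of unbounded order.

*Keywords:* group context tree, chains of infinite order, minimax rates, unobserved heterogeneity, dynamic discrete choice.

## 1. Introduction

This paper asks how much can be learned about the memory of a process by observing other processes with the same structure. A *context tree* records, for every past, the suffix on which the law of the next symbol depends [16, 6]. Belloni and Oliveira [1] introduced the *group context tree* model, in which $L$ independent processes of length $n$ have one tree and individual transition probabilities $p_1,\dots,p_L$. Their aim, by analogy with the group lasso, was to gain accuracy by analyzing the processes together. Two objects in the model belong to the group as a whole.

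- *The tree,* which says which parts of the past matter.
- *The average transition probabilities* $\bar p=L^{-1}\sum_\ell p_\ell$, which say how much they matter. They give the average marginal dynamic effects of discrete choice analysis.

The gain established in [1] is logarithmic: with many processes, a factor $\log n$ in the squared confidence radii becomes $\log\log n$. The estimator keeps only strings that occur in every sample, so it does not look deeper as $L$ grows. It is not obvious that one can do better. A long string $w$ is absent from almost all samples. The processes that produce it form a selected subpopulation, and their probabilities of doing so are unknown and may differ by factors exponential in $|w|$.

We show when this selection can be undone and when it cannot. The table lists the minimax rates. Here $\kappa\in(0,1/2)$ is explicit, $h=\min\{\log(nL),(\log n)^{1+\alpha}\}$, and the first row omits logarithms. Where they apply, the guarantees of [1] for a group have the order in the second column.

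| Continuity rate | One process | Tree | Average |
|---|---|---|---|
| $\rho^k$ | $n^{-\kappa}$ | $(n\sqrt L)^{-\kappa}$ | $(nL)^{-\kappa}$ |
| $k^{-\alpha}$, $\alpha>1$ | $(\log n)^{-\alpha}$ | $h^{-\alpha}$ | $h^{-\alpha}$ |
| $k^{-\alpha}$, $1/2<\alpha<1$ | $(\log n)^{-\alpha}$ | $h^{-\alpha}$ | $(\log n)^{-\alpha}$ |

Several lines of work are related. Context tree estimation for one process, including processes of infinite order, is studied in [6, 8, 9, 18]. The follow-up [2] to [1] calibrates the radii for one process by a bootstrap. Separating state dependence from heterogeneity is a classical problem in panel data [10], usually posed with a fixed number of lags [5]. In that setting, Chernozhukov et al. [7] show that identified sets for average effects can shrink exponentially in $n$. Populations of i.i.d. binary sequences are treated in [20, 13]. We know of no earlier minimax result for heterogeneous groups with unbounded memory.

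Our proofs borrow several general ideas. Correcting an inverse probability weight by polynomial terms appears in the theory of higher order influence functions [17] and in [14]. We multiply multilevel approximations as in Smolyak's construction [19]. The lower bounds use random signs [11] and moment matching [15, 21]. The mixing estimate uses the couplings of [4, 12]. The new ingredients are two approximations of transition probabilities by polynomials involving few symbols (Lemmas 5 and 8) and the constructions behind Theorem 3.

Section 2 defines the losses and describes the estimators, and Section 3 gives the assumptions. Section 4 contains the main results. Section 5 applies them to dynamic discrete choice. Section 6 discusses comparisons and the cases left open, and Section 7 concludes. Proofs are in four appendices.

### 1.1. Notation

The alphabet $A$ is finite and contains $0$ and $1$. The empty string is $e$, and $|w|$ is the length of $w$. A past is a sequence $x=\dots x_{-2}x_{-1}$, and $x_{-k}^{-1}$ is its suffix of length $k$. We write $w\preceq x$ if $w$ is a suffix of $x$. A tree is a nonempty set of strings closed under taking suffixes. It is complete if every node has $0$ or $|A|$ children. For $v\in\mathbb R^L$, $\|v\|_{L,2}=(L^{-1}\sum_\ell v_\ell^2)^{1/2}$.

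Constants, including those implicit in $\lesssim$, $\asymp$, $O(\cdot)$ and "$n$ large", depend only on $A$ and the parameters of Section 3. They never depend on $L$.

## 2. Setting for group context trees

A stationary process $X$ is compatible with a kernel $p$ if $\mathbb P(X_0=a\mid X_{-\infty}^{-1})=p(a|X_{-\infty}^{-1})$. We put $\pi(w)=\mathbb P(X_1^{|w|}=w)$ and $p(a|w)=\pi(wa)/\pi(w)$. Thus $p(a|w)$ is an average of the values $p(a|x)$ over $x\succeq w$.

For kernels $p_1,\dots,p_L$, the memory beyond $w$ is measured by
$$\Delta(w)=\sup_{x,x'\succeq w}\ \max_{a\in A}\big\|(p_\ell(a|x)-p_\ell(a|x'))_{\ell\le L}\big\|_{L,2}.$$
The group context tree $T^*$ is the complete tree whose internal nodes are the strings with $\Delta(w)>0$. It may be infinite.

### 2.1. Losses

As in [1], an estimated tree should contain no spurious node and should approximate the group well. For a finite complete tree $T$, set
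$${\rm res}(T)=\max_{w\text{ leaf of }T}\Delta(w)\ \text{ if }T\subset T^*,\qquad {\rm res}(T)=1\ \text{ otherwise.}$$
The loss of an estimate $\widehat P$ of $\bar p$ is $\sup_{a,x}|\widehat P(a|x)-\bar p(a|x)|$.

The minimax errors $\mathcal R_{\rm tree}(n,L)$ and $\mathcal R_{\rm av}(n,L)$ are the infima of the numbers $\epsilon$ such that some estimator has loss at most $\epsilon$, with probability at least $0.9$, for every group satisfying the assumptions of Section 3.

### 2.2. The estimators

From each sample we extract blocks of length $M$, separated by gaps of length $t$. The first two steps treat each process separately, so we drop the index $\ell$ there. Tuning parameters are specified in the proofs.

**Step 1: Pilot.** *Let $\hat\pi(u)$ be the fraction of the first $m_0$ blocks that begin with $u$. For $|u|\le j$, let $q(a|u)$ be $\hat\pi(ua)/\hat\pi(u)$ clipped to $[\eta,1]$, with $0/0=1$. For $|u|>j$, let $q(a|u)=q(a|u_{-j}^{-1})$. Put $q(v)=\prod_i q(v_i|v_1\dots v_{i-1})$.*

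Here $\eta$ is a lower bound on the transition probabilities. The unknown ratios $y(v)=\pi(v)/q(v)$ measure the error of the pilot, and
$$p(a|w)=q(a|w)\,\frac{y(wa)}{y(w)}.\tag{2.1}$$

**Step 2: Polynomial correction.** *Replace the quantity of interest by a polynomial in the $y(v)$. Estimate each factor $y(v)$ by $1\{\text{a fresh block begins with }v\}/q(v)$, or by an average of such terms, using distinct blocks for distinct factors.*

A factor $y(v)$ can multiply the variance by $\eta^{-|v|}$. The difficulty is therefore to find accurate polynomials whose monomials have small total string length.

**Step 3: Aggregation.** *Average these statistics over $\ell$, for strings of a fixed length $K$. For the tree, flag a pair $u,v\in A^K$ when its statistic exceeds a threshold. Return the complete tree $\widehat T$ whose internal nodes are the common suffixes of flagged pairs.*

## 3. Assumptions

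**Assumption 1 (Framework).** The processes $X(1),\dots,X(L)$ are independent and stationary, and $X(\ell)$ is compatible with $p_\ell$. We observe $X_1^n(\ell)$ for each $\ell$.

**Assumption 2 (Non-nullness and continuity).** For a fixed $\eta\in(0,1/|A|)$, every kernel satisfies $p(a|x)\ge\eta$ and
$$|p(a|x)-p(a|x')|\le\gamma_k\quad\text{whenever }x\text{ and }x'\text{ share their last }k\ge0\text{ symbols.}$$

We call a stationary process with such a kernel *admissible*. We consider two scales of continuity rates, with fixed $\Gamma>0$:
$$\text{(G)}\quad\gamma_k=\Gamma\rho^k,\ \ 0<\rho<1;\qquad\qquad\text{(P)}\quad\gamma_k=\Gamma(k+1)^{-\alpha},\ \ \alpha>0.$$
The second is the scale used for chains with infinite connections in [1, Section 5.2]. No relation among $p_1,\dots,p_L$ is assumed.

## 4. Minimax analysis

Throughout, $\lambda=\log(nL)$.

### 4.1. Main results for geometric continuity

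**Theorem 1 (Polynomial gain; proven in Appendix B).** *Assume (G) and put*
$$\kappa=\frac{\log(1/\rho)}{\log(1/\eta)+2\log(1/\rho)}.$$
*There is $C$ such that, if $n$ is large and $n\ge C\lambda^{3+2/\kappa}$,*
$$(nL)^{-\kappa}\lesssim\mathcal R_{\rm av}\lesssim\Big(\frac{\lambda^3}{nL}\Big)^{\kappa},\qquad (n\sqrt L)^{-\kappa}\lesssim\mathcal R_{\rm tree}\lesssim\Big(\frac{\lambda^3}{n\sqrt L}\Big)^{\kappa}.$$
*The lower bound for $\mathcal R_{\rm av}$ holds even if all kernels are known to be equal.*

So arbitrary heterogeneity costs at most logarithmic factors in estimating $\bar p$. The proof extends the usual tradeoff between bias and variance to contexts that a process is unlikely to visit at all. Let $\epsilon_0\asymp(\lambda^3/n)^\kappa$. For each $k\lesssim\lambda$, a single sample yields a statistic with bias $\epsilon_0\rho^k$ and standard deviation $\epsilon_0\eta^{-k/2}$. It is too noisy to use alone, but it can be averaged over the group.

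Some condition linking $n$ and $L$ is needed. By Lemma 6, both errors are at least of order $\rho^n$, so the upper bounds require $n\gtrsim\log L$.

### 4.2. Main results for polynomial continuity

**Theorem 2 (Saturation and phase transition; proven in Appendix C).** *Assume (P), let $n$ be large and $L\ge1$, and put*
$$h=\min\{\log(nL),\ (\log n)^{1+\alpha}\}.$$

1. *If $\alpha>1/2$, then $\mathcal R_{\rm tree}\asymp h^{-\alpha}$.*
2. *If $\alpha>1$, then $\mathcal R_{\rm av}\asymp h^{-\alpha}$.*
3. *If $\alpha<1$, then $\mathcal R_{\rm av}\asymp(\log n)^{-\alpha}$.*

One process reveals its memory to depth of order $\log n$. A group extends this to $(\log n)^{1+\alpha}$, and no number of processes extends it further. When $1/2<\alpha<1$, a large group can detect dependence at depths where its average effect cannot be estimated.

**Corollary 1 (Exact recovery).** *Let $\epsilon$ be the upper bound on $\mathcal R_{\rm tree}$ in Theorem 1 or 2. If $\Delta(w)>\epsilon$ at every internal node of $T^*$, then $\widehat T=T^*$ with probability at least $0.9$.*

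Indeed, a proper complete subtree of $T^*$ has a leaf that is internal in $T^*$. Under (G), this covers trees whose size is a power of $L$ while $n$ is only a power of $\log L$.

### 4.3. Heterogeneity that hides memory

The saturation in Theorem 2 is a failure of identification. A *population* is a probability distribution $\nu$ on admissible processes. It induces a mixture law for $X_1^n$.

**Theorem 3 (Indistinguishable populations; proven in Appendix D).** *Assume (P) and let $n$ be large. In each case below there are populations $\nu_0,\nu_1$ of finite order chains that induce exactly the same law of $X_1^n$, and pasts $x,x'$, such that ${\rm eff}(p)=p(0|x)-p(0|x')$ has the stated property.*

1. *Let $\alpha>0$. For some $J\asymp\log n$, both pasts end in $0^J$ and all chains of $\nu_0$ have order at most $J$, so that ${\rm eff}=0$ under $\nu_0$. Under $\nu_1$, ${\rm eff}\asymp(\log n)^{-\alpha(1+\alpha)}$ with probability $1/2$, and ${\rm eff}=O(n^{-\alpha-1})$ otherwise.*
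2. *Let $\alpha<1$. The means of ${\rm eff}$ under $\nu_0$ and $\nu_1$ differ by at least a constant times $(\log n)^{-\alpha}$.*

The exponent $1+\alpha$ has a simple origin. Two processes that look alike to depth $\log n$ may differ by $(\log n)^{-\alpha}$ per symbol. Their probabilities for a string of length $K$ may then differ by a factor $\exp\{K(\log n)^{-\alpha}\}$. When $K$ is a large multiple of $(\log n)^{1+\alpha}$, this factor exceeds $1/\gamma_n$. An effect in the process that rarely produces the string can then be cancelled by a change smaller than $\gamma_n$ in the other, and Assumption 2 permits such a change at every lag up to $n$.

## 5. Application to dynamic discrete choice models

Suppose that $L$ agents are drawn independently from a population $\nu$, and that $X(\ell)$ records the choices of agent $\ell$. The average marginal dynamic effect studied in [1, Section 6.2] is
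$${\rm AVEm}_\nu(a,x,x')=\int\{p(a|x)-p(a|x')\}\,d\nu.$$
Let $\mathcal W(n)$ be the supremum of $|{\rm AVEm}_\nu-{\rm AVEm}_{\nu'}|$ over all $(a,x,x')$ and all $\nu,\nu'$ that induce the same law of $X_1^n$. This is the largest possible width of an identified set.

**Corollary 2.**

1. *Under the conditions of Theorem 1, all these effects can be estimated simultaneously with error $O\big((\lambda^3/nL)^\kappa+\sqrt{\lambda/L}\big)$, with probability at least $0.8$.*
2. *Under (P), $\mathcal W(n)\asymp(\log n)^{-\alpha(1+\alpha)}$ if $\alpha>1$, and $\mathcal W(n)\asymp(\log n)^{-\alpha}$ if $\alpha<1$.*

*Proof.* For part 1, apply Theorem 1 conditionally on the agents. Choose $K\lesssim\lambda$ with $\gamma_K\le 1/(nL)$. Hoeffding's inequality and a union bound over $A^{K+1}$ show that $\bar p$ is uniformly within $O(\sqrt{\lambda/L})$ of $\int p\,d\nu$.

For part 2, the lower bounds follow from Theorem 3. Section C.2 (with $L$ large) and Lemma 4 give statistics of a single sample whose expectations are within the stated distance of $p(a|x)$, for every admissible process. Their means under $\nu$ and $\nu'$ coincide. ∎

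The benchmark in [1] is the rate $L^{-1/2}$, which would be optimal if every agent's kernel were known. Under (G), part 1 attains it up to logarithms once $n\gtrsim L^{1/(2\kappa)-1}$. The bound of [1] needs $n\gtrsim L^{1/(2\kappa)}$, that is, samples $L$ times longer.

## 6. Discussion and variations

### 6.1. Comparison with homogeneous groups

If the kernels were known to coincide, pooled counts of the first $k+1$ symbols of each sample would give error $O(k^{-\alpha})$ under (P), with $k$ a small multiple of $\min\{n,\log L\}$. The saturation and the phase transition in Theorem 2 are thus caused by heterogeneity.

The gains concern shared objects only. In the worst case, the other samples do not help to estimate an individual kernel $p_1$, since their laws can be held fixed while $p_1$ varies.

### 6.2. Computation and remaining cases

The estimators run in time polynomial in $n$ and $L$. There are at most $nL$ strings of length $K$. The recursion of Lemma 5 involves only substrings of a given string, and the polynomial of Lemma 8 has polynomially many terms in $n$.

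Unlike the estimator of [1], ours require non-nullness and use the parameters of the class. Theorem 1 leaves a logarithmic gap. Theorem 2 does not settle the average at $\alpha=1$, or the tree for $\alpha\le1/2$. In those cases our proofs place the rate between $h^{-\alpha}$ and $(\log n)^{-\alpha}$. The restriction $\alpha>1/2$ enters through mixing, and square summability is also the threshold for uniqueness of the stationary law [3, 12].

## 7. Conclusion

The value of a group depends on how fast memory decays. With geometric decay, heterogeneous processes can be pooled almost as if they were copies of one process. With polynomial decay, heterogeneity limits the visible depth to a power of $\log n$, however many processes are observed. The average transition probabilities gain from the group when $\alpha>1$ and do not when $\alpha<1$.

## Appendix A. Preliminary lemmas

By Assumption 2, $|\log p(a|x)-\log p(a|x')|\le\gamma_k/\eta$ when $x,x'$ share their last $k$ symbols. By averaging, this bound and the bound of Assumption 2 also hold for finite strings.

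**Lemma 1 (Blocks are nearly independent).** *Assume (G), or (P) with $\alpha>1/2$. There are $b_0,C>0$ such that the following holds with $\varphi(t)=C\exp(-b_0t)$ under (G) and $\varphi(t)=Ct^{-b_0}$ under (P). If*
$$\psi=\exp\Big(\eta^{-1}\sum_{i<M}\gamma_i\Big)\big(\eta^{-1}M\gamma_{\lfloor t/2\rfloor}+\varphi(t)\big)\le1,$$
*then the law of $m$ blocks has density between $(1-\psi)^m$ and $(1+\psi)^m$ with respect to the law of $m$ independent blocks.*

*Proof.* We couple chains started from two arbitrary pasts by successive trials. A trial first couples $s_0$ symbols maximally, and they agree with probability at least $\eta^{s_0}$. After agreement on $s=2^is_0$ symbols, it couples the next $s$ symbols maximally. By the chain rule and Pinsker's inequality, this fails with probability at most $\epsilon_s=(|A|s\gamma_s^2/\eta)^{1/2}$. Choose $s_0$ so that these numbers sum to at most $1/2$. After a failure, a new trial starts.

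Conditionally on the history, the duration $G_1$ of a trial is infinite with probability at least $c_0=\eta^{s_0}/2$, and equals $2s$ with probability at most $\epsilon_s$. Let $G$ be the total duration of the finite trials, so that the chains agree after time $G$.

Under (P), take $0<b_0<\min\{1,\alpha-1/2\}$. Then $\mathbb E[G_1^{b_0};G_1<\infty]$ is bounded, and subadditivity gives $\mathbb EG^{b_0}\lesssim1$. Under (G), $\mathbb E[\exp(b_0G_1);G_1<\infty]\le1-c_0/2$ for small $b_0$, so $\mathbb E\exp(b_0G)\lesssim1$. After adjusting constants, $\mathbb P(G>t/2)\le\varphi(t)$.

Let $p(v|z)$ be the probability of producing $v\in A^M$ from the past $z$. It is at most $\exp(\eta^{-1}\sum_{i<M}\gamma_i)\pi(v)$. If $z,z'$ share $\lfloor t/2\rfloor$ symbols, then $p(v|z)$ and $p(v|z')$ differ by at most $\eta^{-1}M\gamma_{\lfloor t/2\rfloor}$ times this bound. Hence the probabilities of seeing $v$ after a gap $t$, from any two pasts, differ by at most $\psi\pi(v)$. By stationarity each lies in $[(1-\psi)\pi(v),(1+\psi)\pi(v)]$. Now multiply over the blocks. ∎

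**Lemma 2 (Pilot).** *Suppose that the blocks are independent, $M>j$ and $\varepsilon\le1/4$. The event*
$${\rm Good}=\{|\hat\pi(u)/\pi(u)-1|\le\varepsilon\text{ for all }|u|\le j+1\}$$
*fails with probability at most $4|A|^{j+1}\exp(-m_0\eta^{j+1}\varepsilon^2/3)$. Put $\delta=3\varepsilon+\gamma_j/\eta$. On ${\rm Good}$, for all $u,v,a$,*
$$\Big|\log\frac{p(a|u)}{q(a|u)}\Big|\le\delta,\qquad|\log y(v)|\le\delta|v|,\tag{A.1}$$
$$\Big|\log\frac{y(uv)}{y(u)y(v)}\Big|\le2j\delta+\eta^{-1}\sum_{i\ge j}\gamma_i.\tag{A.2}$$

*Proof.* The probability bound follows from Chernoff's inequality and $\pi(u)\ge\eta^{|u|}$. For $|u|\le j$ the first quantity in (A.1) is at most $3\varepsilon$, since clipping only reduces it. Passing to longer $u$ adds at most $\gamma_j/\eta$. Summing over the symbols of $v$ gives the second bound.

The logarithm in (A.2) is the sum over $0\le i<|v|$ of
$$\log\frac{p(v_{i+1}|uv_1^i)}{q(v_{i+1}|uv_1^i)}-\log\frac{p(v_{i+1}|v_1^i)}{q(v_{i+1}|v_1^i)}.$$
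For $i<j$ this is at most $2\delta$ in absolute value. For $i\ge j$ the values of $q$ coincide, and it is at most $\gamma_i/\eta$. ∎

For $u,v\in A^K$ write $D(u,v)=\max_a\|(p_\ell(a|u)-p_\ell(a|v))_\ell\|_{L,2}$.

**Lemma 3 (From flags to trees).** *If no pair with $D(u,v)=0$ is flagged, and every pair with $D(u,v)>\epsilon$ is flagged, then ${\rm res}(\widehat T)\le\epsilon+2\gamma_K$.*

*Proof.* If $\Delta(w)=0$, then $D(u,v)=0$ for all $u,v\succeq w$, so $w$ is not internal in $\widehat T$. Thus $\widehat T\subset T^*$. Flagged strings are distinct, so $\widehat T$ has height at most $K$. A leaf $w$ is the common suffix of no flagged pair, whence $\Delta(w)\le\epsilon+2\gamma_K$. ∎

**Lemma 4 (Rates without pooling).** *Under (P), for any $\alpha>0$, there is an estimator $\hat p$ based on one sample with $\mathbb E\sup_{a,x}|\hat p(a|x)-p(a|x)|^2\lesssim(\log n)^{-2\alpha}$. Moreover, $\mathcal R_{\rm av},\mathcal R_{\rm tree}\lesssim(\log n)^{-\alpha}$ for all $L$.*

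*Proof.* Use the empirical transition probabilities of order $K=\lfloor\log n/(4\log(1/\eta))\rfloor$. Each of $\lfloor(n-1)/K\rfloor$ disjoint windows equals a given $w\in A^K$ with conditional probability at least $n^{-1/4}$. By Chernoff's and Azuma's inequalities, outside an event of probability $\exp(-n^c)$, every $w$ occurs at least $n^{3/4}/(4K)$ times in $X_1^{n-1}$, and
$$\Big|\sum_{i=K+1}^n1\{X_{i-K}^{i-1}=w\}\big(1\{X_i=a\}-p(a|X_{-\infty}^{i-1})\big)\Big|\le n^{3/5}$$
for all $w,a$. The uniform error is then at most $\gamma_K+4Kn^{-3/20}$, which proves the first claim.

By Markov's inequality, with probability $0.9$ the $L$ uniform errors have $\|\cdot\|_{L,2}$ norm at most $\epsilon=C(\log n)^{-\alpha}$. To estimate $\bar p$, average the individual estimates. For the tree, flag the pairs whose estimated $D$ exceeds $2(\epsilon+\gamma_K)$ and apply Lemma 3. ∎

## Appendix B. Proof of Theorem 1

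### B.1. A statistic for contexts that are rarely visited

Take $M=t=\lceil C_1\lambda\rceil$, with $C_1\ge3$ so large that $\psi\le(nL)^{-2}$. By Lemma 1, the joint law of all blocks of all processes is within $O(1/(nL))$ of the product law in total variation. We therefore treat the blocks as independent.

Use $m_0=\lfloor n/(4M)\rfloor$ blocks for the pilot. Let $B\asymp\lambda$ be an odd integer with $B\ge8(2M\log|A|+\lambda)$. From the remaining blocks form $2B$ *replicates*, each made of $M$ *batches* of $m=\lfloor m_0/(2BM)\rfloor\asymp n/\lambda^3$ blocks. Let $j$ be the largest integer with $(\eta\rho^2)^{-j}\le m$, and put $\varepsilon=\rho^j\asymp m^{-\kappa}$.

Since $m_0\eta^{j+1}\varepsilon^2\gtrsim\lambda^2$, the event ${\rm Good}$ holds for all $L$ processes with probability $1-o(1)$. From now on we condition on such pilots. Put $\epsilon_0=C_2\rho^j$, where $C_2$ is large in terms of $\eta$ and $\Gamma$. The condition $n\ge C\lambda^{3+2/\kappa}$ ensures that
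$$8M^2\epsilon_0\le\rho.\tag{B.1}$$

**Lemma 5.** *Let $k\ge0$ and $K=j+k<M$. For $w\in A^K$ and $a\in A$, there is a statistic $Z(w,a)$, computed from the pilot and one replicate, such that*
$$|\mathbb EZ(w,a)-p(a|w)|\le\epsilon_0\rho^k,\qquad{\rm Var}\,Z(w,a)\le\epsilon_0^2\eta^{-k}.$$

*Proof.* All strings in this proof have length at most $M$. Put $r(va)=y(va)/y(v)-1$ and $s(v)=y(v)-1$. By (2.1) and (A.1), $|r|\le2\delta\le\epsilon_0$, $|s|\le2M\epsilon_0$ and $y\le2$. We have
$$s(va)-s(v)=r(va)+s(v)r(va).\tag{B.2}$$
We use this identity in both directions. On short strings, where $s$ can be estimated directly, it gives $r$. On long strings, where $r$ depends little on the early symbols, it gives $s$.

Let $\hat y(v)$ be the fraction of blocks in the first batch that begin with $v$, divided by $q(v)$. For a statistic $Y$, let $Y^{[i]}$ be the same statistic with all batch indices increased by $i$. Set $\hat r_0=\hat s_0=0$. For $k\ge1$ define successively
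$$\begin{aligned}
\hat u_k(va)&=\sum_{i=1}^{k-1}\big(\hat s_i(v)-\hat s_{i-1}(v)\big)\,\hat r_{k-i}^{[i]}(va),\\
\hat r_k(va)&=\hat y(v'a)-\hat y(v')-\hat u_k(v'a),\\
\hat s_k(va)&=\hat s_k(v)+\hat r_k(va)+\hat u_k(va),\qquad\hat s_k(e)=0,
\end{aligned}$$
where $v'$ is the suffix of $v$ of length $\min\{|v|,j+k\}$. Statistics of level $k$ use only batches $1,\dots,k$. Hence the two factors in each summand of $\hat u_k$ are independent.

We prove by induction on $k$ that, for all strings,
$$\begin{aligned}
|\mathbb E\hat r_k-r|&\le\epsilon_0\rho^k,&\|\hat r_k\|_2&\le\epsilon_0\eta^{-k/2},\\
|\mathbb E\hat s_k-s|&\le2M\epsilon_0\rho^k,&\|\hat s_k\|_2&\le2M\epsilon_0\eta^{-k/2},
\end{aligned}\tag{B.3}$$
where $\|Y\|_2=(\mathbb EY^2)^{1/2}$. The case $k=0$ is clear. For $k\ge1$, independence gives, with $s=s(v)$ and $r=r(va)$,
$$sr-\mathbb E\hat u_k=\sum_{i=1}^{k-1}(\mathbb E\hat s_i-\mathbb E\hat s_{i-1})(r-\mathbb E\hat r_{k-i})+(s-\mathbb E\hat s_{k-1})\,r.$$
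Each of these $k$ terms is at most $4M\epsilon_0^2\rho^{k-1}$ in absolute value. Each summand of $\hat u_k$ has norm at most $4M\epsilon_0^2\eta^{-k/2}$. By (B.1),
$$|\mathbb E\hat u_k-sr|\le\tfrac12\epsilon_0\rho^k,\qquad\|\hat u_k\|_2\le\tfrac12\epsilon_0\eta^{-k/2}.\tag{B.4}$$

Next, (B.2) gives
$$\mathbb E\hat r_k(va)-r(va)=\{r(v'a)-r(va)\}+\{s(v')r(v'a)-\mathbb E\hat u_k(v'a)\}.$$
Since $q(a|v')=q(a|v)$, the first bracket is at most $\gamma_{j+k}/\eta\le\epsilon_0\rho^k/2$ in absolute value. The second is bounded by (B.4).

For $|u|\le j+k+1$, the choice of $j$ gives
$${\rm Var}\,\hat y(u)\le\frac{y(u)}{m\,q(u)}\le\frac{2\eta^{-j-k-1}}m\le2\rho^{2j}\eta^{-k-1}.$$
The mean of $\hat y(v'a)-\hat y(v')$ is $y(v')r(v'a)=O(\rho^j)$. So this difference has norm at most $\epsilon_0\eta^{-k/2}/2$ when $C_2$ is large. With (B.4), this proves the first line of (B.3). The second line follows by summing (B.2) and the recursion for $\hat s_k$ over at most $M$ prefixes.

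Finally, take $Z(w,a)=q(a|w)(1+\hat r_k(wa))$ and use (2.1). ∎

### B.2. Upper bounds

Write $\epsilon_*=\epsilon_0\rho^k$, so that $\gamma_K\le\epsilon_*$. Both choices of $k$ below give $K\le\lambda/\log2<M$. We use the following standard fact. The median of $B$ independent copies of a statistic lies within two standard deviations of its mean, except with probability $\exp(-B/8)$. By the choice of $B$, this holds simultaneously for $|A|^{2M}$ statistics with probability $1-o(1)$.

*The average.* Let $k$ be the largest integer with $(\eta\rho^2)^{-k}\le L$. Then $L^{-1}\sum_\ell Z_\ell(w,a)$ has bias and standard deviation at most $\epsilon_*$. Let $\widehat P(a|x)$ be its median over $B$ replicates, with $w=x_{-K}^{-1}$. The loss is at most $4\epsilon_*\lesssim(\lambda^3/n)^\kappa L^{-\kappa}$.

*The tree.* Let $k$ be the largest integer with $(\eta\rho^2)^{-k}\le\sqrt L$. With $Z,Z'$ computed from different replicates, consider
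$$\frac1L\sum_\ell\big(Z_\ell(u,a)-Z_\ell(v,a)\big)\big(Z'_\ell(u,a)-Z'_\ell(v,a)\big).$$
Its mean is $\mu^2$, where $\mu\ge0$ is within $2\epsilon_*$ of $\|(p_\ell(a|u)-p_\ell(a|v))_\ell\|_{L,2}$. Each factor has variance at most $V=4\epsilon_*^2\sqrt L$. The statistic therefore has variance at most
$$(2V\mu^2+V^2)/L\le8\epsilon_*^2\mu^2+16\epsilon_*^4.$$
Its median over $B$ pairs of replicates is within $6\epsilon_*\mu+8\epsilon_*^2\le\mu^2/2+26\epsilon_*^2$ of $\mu^2$.

Flag $(u,v)$ if this median exceeds $32\epsilon_*^2$ for some $a$. No pair with $D=0$ is flagged, and every pair with $D>13\epsilon_*$ is flagged. Lemma 3 gives ${\rm res}(\widehat T)\le15\epsilon_*\lesssim(\lambda^3/n)^\kappa L^{-\kappa/2}$.

### B.3. Lower bounds

The next lemma applies to both scales of continuity.

**Lemma 6.** *Let $k\ge2$ and $d=\gamma_{k+2}/2$. Suppose that $0<\beta\le1/|A|$ and $(1-d)\beta\ge\eta$, and put $z=n\beta^{k-1}d^2$. If $Lz\le1/16$, then $\mathcal R_{\rm av}\gtrsim d$, even for equal kernels. If $Lz^2\le1/16$, then $\mathcal R_{\rm tree}\gtrsim d$. If $k\ge n$, both conclusions hold for all $L$.*

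*Proof.* Let $P_0$ be the i.i.d. law that gives mass $\beta$ to $0$ and equal masses to the other symbols. Put $\xi(a)=1\{a=0\}-\beta$ and
$$p_\pm(a|x)=P_0(a)\big(1\pm d\,\xi(x_{-k-2})\,1\{x_{-k-1}^{-1}=0^k1\}\,\xi(a)\big).$$
These kernels are admissible and have order $k+2$. Since $\xi$ is centered, both preserve the law $P_0$ on $A^{k+2}$. The likelihood ratio of a stationary sample with respect to $P_0$ is thus
$$\prod_{i=k+3}^n(1\pm d\zeta_i)=\sum_{r\ge0}(\pm d)^rS_r(n),\qquad\zeta_i=\xi(X_{i-k-2})\,1\{X_{i-k-1}^{i-1}=0^k1\}\,\xi(X_i).$$
Here $S_r(i)$ is the $r$th elementary symmetric polynomial of $\zeta_{k+3},\dots,\zeta_i$.

Under $P_0$, $S_r$ is a martingale with increments $\zeta_iS_{r-1}(i-1)$. If $\zeta_i\ne0$, then $\zeta_{i-k}=\dots=\zeta_{i-1}=0$. Hence
$$\zeta_i^2S_{r-1}(i-1)^2\le1\{X_{i-k}^{i-2}=0^{k-1}\}\,S_{r-1}(i-k-1)^2.$$
The two factors on the right are independent. By induction, $\mathbb ES_r(i)^2\le(n\beta^{k-1})^r$ for $i\le n$.

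For $z\le1/4$, the $\chi^2$ divergence from $P_0$ is therefore at most $4z$ for $p_+$. For the equal mixture of $p_+$ and $p_-$ it is at most $4z^2$, because odd terms cancel. Under the respective conditions, the $L$-fold products have $\chi^2$ divergence at most $1$ from $P_0^{\otimes L}$, and so total variation distance at most $1/2$. If $k\ge n$, the distance is zero. In each case no test has both error probabilities at most $0.1$.

Under $P_0$, $\bar p$ does not depend on the past and $T^*=\{e\}$. The values of $p_\pm(0|\cdot)$ at pasts ending in $0\,0^k1$ and $1\,0^k1$ differ by $d'=d\beta(1-\beta)$. So estimating $\bar p$ with loss below $d'/4$ would distinguish $P_0$ from $p_+$. Estimating the tree with loss below $d'$ would distinguish $P_0$ from independent random signs, by checking whether $\widehat T=\{e\}$. ∎

Under (G), take $\beta=\eta(1+1/k)$, which is permitted for large $k$. Then $z\lesssim n(\eta\rho^2)^k$. Choose the least $k$ for which $nL(\eta\rho^2)^k$, respectively $n\sqrt L(\eta\rho^2)^k$, is below a small constant. This gives the lower bounds and completes the proof of Theorem 1.

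## Appendix C. Proof of Theorem 2

Lemma 4 gives the upper bound in part 3, and all upper bounds when $L<n$. In Sections C.1 and C.2 we assume $L\ge n$ and $\alpha>1/2$.

Take $M=\lceil(\log n)^{1+\alpha}\rceil+1$ and $t=\lfloor\sqrt n\rfloor$. Since $(1+\alpha)(1-\alpha)<1$, we have $\sum_{i<M}\gamma_i=o(\log n)$. So Lemma 1 gives $\psi\le n^{-2b}$ for a constant $b\in(0,1/4)$. We use $2m$ blocks of each process, where $m=m_0=\lfloor n^b\rfloor$. Their law has density $1+O(n^{-b})$ with respect to the independent law, whose expectation we denote by $\mathbb E^\circ$.

Let $j$ be the largest integer with $\eta^{j+1}\ge m^{-1/4}$, and let $\varepsilon=m^{-1/4}$. Then $j\asymp\log n$ and $\delta\asymp(\log n)^{-\alpha}$, and ${\rm Good}$ fails with probability at most $\exp(-n^c)$. For a small constant $c_2$, put
$$K=\lfloor c_2\min\{\log L,(\log n)^{1+\alpha}\}\rfloor\asymp h.$$

As $L$ is unrestricted, we can no longer assume that all blocks are independent or that all pilots are good. We control expectations instead. For a polynomial $F$ in the variables $y(v)$, $1\le|v|\le M$, let ${\rm len}(F)$ be the largest total length of the strings in a monomial, counted with multiplicity. Let ${\rm wt}(F)$ be a nonrandom bound on the sum of the absolute values of the coefficients, which may depend on the pilot. Let $\widehat F$ be the estimate of Step 2, with one block for each factor.

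**Lemma 7.** *If ${\rm len}(F)\lesssim M$, then $|\widehat F|\le{\rm wt}(F)\,\eta^{-{\rm len}(F)}$ and*
$$\big|\mathbb E\widehat F-\mathbb E^\circ[F(y)\mid{\rm Good}]\big|\lesssim{\rm wt}(F)\exp\{\delta\,{\rm len}(F)\}\,n^{-b}.$$

*Proof.* There are enough blocks because ${\rm len}(F)\le m$. The first bound follows from $q(v)\ge\eta^{|v|}$. Under $\mathbb E^\circ$, given a good pilot, $\widehat F$ has mean $F(y)$. By (A.1), its conditional first absolute moment is at most ${\rm wt}(F)\exp\{\delta\,{\rm len}(F)\}$. Bad pilots contribute $O({\rm wt}(F)\eta^{-{\rm len}(F)}\exp(-n^c))=O({\rm wt}(F)n^{-b})$. Finally, $|\mathbb E\widehat F-\mathbb E^\circ\widehat F|\lesssim n^{-b}\,\mathbb E^\circ|\widehat F|$. ∎

For small $c_2$, the statistics used below are bounded by $L^{1/8}$, and there are at most $L$ of them for each process. By Hoeffding's inequality, with probability $1-o(1)$ all their averages over $\ell$ are within $L^{-1/4}\le n^{-1/4}$ of their means.

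### C.1. The tree

For $u,v\in A^K$ and $a\in A$, take
$$F=\big(q(a|u)y(ua)y(v)-q(a|v)y(va)y(u)\big)^2=y(u)^2y(v)^2\big(p(a|u)-p(a|v)\big)^2.$$
This polynomial has length $4K+2$ and weight at most $4$. Put $\omega=\exp(-4\delta K)$, and take $c_2$ so small that $\omega\ge n^{-b/4}$. By (A.1) and Lemma 7,
$$\mathbb E\widehat F_\ell=\omega_\ell\big(p_\ell(a|u)-p_\ell(a|v)\big)^2+O(n^{-3b/4}),\qquad\omega_\ell\ge\omega.$$
Both this error and the sampling error are $o(\omega\gamma_K^2)$. Flag $(u,v)$ if $L^{-1}\sum_\ell\widehat F_\ell>\omega\gamma_K^2$ for some $a$. Lemma 3 applies with $\epsilon=2\gamma_K$, so ${\rm res}(\widehat T)\le4\gamma_K\lesssim h^{-\alpha}$.

### C.2. The average

For the tree it was enough that the weights $\omega_\ell$ be bounded below. For the average they must be removed, and this is where summability is used.

**Lemma 8.** *Let $\alpha>1$. Let $N\le\min\{K,\log n\}$ be a positive integer with $\delta\lceil K/N\rceil\le1/20$. For each $w\in A^K$ there is a polynomial $F_w$, in the variables indexed by substrings of $w$, with ${\rm len}(F_w)\le C_0K$ and ${\rm wt}(F_w)\le\exp(C_0N)$, such that on ${\rm Good}$*
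$$|y(w)F_w(y)-1|\le2(\log n)^{-\alpha(1+\alpha)}+2^{-N}.$$
*The coefficients are nonrandom, and $C_0$ depends only on $\alpha$.*

*Proof.* Cut $w$ into $N$ nonempty consecutive pieces of length at most $\lceil K/N\rceil$. Let $y_1,\dots,y_N$ be the values of $y$ on the pieces. By (A.1), $|1-y_i|\le1/16$. We invert $y(w)/\prod_iy_i$ and $\prod_iy_i$ separately.

*Interaction between pieces.* The right side of (A.2) is at most $\tau=C(\log n)^{1-\alpha}$, which tends to zero. Put $r=\lfloor\tau^{-1/3}\rfloor$. Build a hierarchy of substrings whose level $0$ consists of the pieces. Each further level merges consecutive nodes of the previous level in groups of $r$, the last group possibly being smaller. After $H_1=\lceil3/(\alpha-1)\rceil+1$ levels only $w$ remains. Add $H_2$ more levels, each consisting of $w$ alone, where $H_2$ is the least nonnegative integer with $2^{H_2}(\alpha-1)>\alpha(1+\alpha)$. Put $U=2^{H_1+H_2}$.

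For a node $I$, let $Y_I=y(I)/\prod_{i\subset I}y_i$, the product being over the pieces in $I$. Set $W_I=1$ at level $0$. At higher levels use a Newton step:
$$V_I=\prod_{I'\text{ child of }I}W_{I'},\qquad W_I=V_I(2-Y_IV_I).$$
Then $1-Y_IW_I=(1-Y_IV_I)^2$.

Suppose that $|1-Y_{I'}W_{I'}|\le\tau$ for every child $I'$ of $I$. By (A.2), $|\log(Y_I/\prod Y_{I'})|\le r\tau$. Hence $|1-Y_IV_I|\le4r\tau$, and $|1-Y_IW_I|\le16\tau^{4/3}\le\tau$. So this bound holds at every node. Each of the last $H_2$ levels squares the error, and at the top
$$|1-Y_wW_w|\le\tau^{2^{H_2}}\le(\log n)^{-\alpha(1+\alpha)}.\tag{C.1}$$

Regard $W_I$ as a polynomial in the variables $Y$. Suppose that $I$ has level $l$ and contains $N_I$ pieces. By induction, each monomial covers each piece at most $2^l-1$ times. Also, ${\rm wt}(W_I)\le3\prod_{I'}{\rm wt}(W_{I'})^2$, which gives ${\rm wt}(W_I)\le3^{(2^l-1)N_I}$. Consequently
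$$G=W_w\prod_iy_i^{U-1}$$
is a polynomial in $y$ with length at most $UK$ and weight at most $3^{UN}$.

*Product of the pieces.* Let $E$ be the Taylor polynomial of total degree $UN$ of $\prod_iy_i^{-U}$ at $(1,\dots,1)$. In the variables $1-y_i$, the coefficients of total degree $k$ of the full series are nonnegative, and their sum is $\binom{UN+k-1}{k}\le2^{UN+k}$. Therefore
$$\Big|1-E\prod_iy_i^U\Big|\le(17/16)^{UN}\,2^{UN}\sum_{k>UN}8^{-k}\le2^{-N}.\tag{C.2}$$
Moreover, ${\rm len}(E)\le2UK$ and ${\rm wt}(E)\le\sum_{k\le UN}2^{UN+2k}\le16^{UN}$.

Take $F_w=GE$. Then $y(w)F_w=(Y_wW_w)\,(E\prod_iy_i^U)$, and the lemma follows from (C.1) and (C.2). ∎

We apply Lemma 7 to $F=q(a|w)\,y(wa)\,F_w$, whose value is $p(a|w)\,y(w)F_w(y)$ by (2.1). Under the conditions of Lemma 8, $\delta K\le N/20$. So ${\rm wt}(F)\exp\{\delta\,{\rm len}(F)\}\le\exp(C_3N)$, with $C_3$ depending only on $\alpha$.

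Take $N=\min\{K,\lfloor c_1\log n\rfloor\}$ with $c_1=\min\{1,b/(2C_3)\}$. Then choose $c_2$ so small that $\delta\lceil K/N\rceil\le1/20$ and $|\widehat F|\le\exp\{O(K)\}\le L^{1/8}$. Since $L\ge n$, we have $N\gtrsim\log n$. For every $x\succeq w$,
$$|\mathbb E\widehat F-p(a|x)|\lesssim\gamma_K+(\log n)^{-\alpha(1+\alpha)}+2^{-N}+n^{-b/2}\lesssim h^{-\alpha}.$$
Averaging over $\ell$ proves the upper bound in part 2.

### C.3. Lower bounds

Let $\alpha>0$ and $L\ge1$. Lemma 6, with $\beta=1/|A|$ and $k=\lceil\log_2(nL)\rceil+5$, shows that both errors are at least of order $(\log nL)^{-\alpha}$.

Next draw the $L$ processes independently from $\nu_0$ or from $\nu_1$ in Theorem 3(1). The data have the same law in both cases. Put $d=(\log n)^{-\alpha(1+\alpha)}$. Under $\nu_0$, ${\rm eff}(\bar p)=0$ and $\Delta(0^J)=0$. Under $\nu_1$, with probability at least $1/2$, at least half of the processes have the large effect. In that case ${\rm eff}(\bar p)\gtrsim d$ and $\Delta(0^J)\gtrsim d$.

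An estimator with loss below a small multiple of $d$ would give a test: threshold ${\rm eff}(\widehat P)$, or check whether $0^J$ is internal in $\widehat T$. This test would reject with probability at most $0.1$ under $\nu_0$ and at least $0.45$ under $\nu_1$, which is impossible. Hence both errors are at least of order $h^{-\alpha}$.

For part 3, the case $L<n$ is covered by Lemma 6. If $L\ge n$, draw the processes from the populations of Theorem 3(2). With probability $0.99$, ${\rm eff}(\bar p)$ is within $O(n^{-1/2})$ of its population mean. Loss below a small multiple of $(\log n)^{-\alpha}$ would again distinguish two equal laws. ∎

## Appendix D. Proof of Theorem 3

Put $\beta=1/|A|$ and $J=\lceil(\alpha+3)\log_2n\rceil$. Say that a chain has *slack* if its continuity rates are at most $\gamma_k/2$ and its kernel is at least $(\eta+\beta)/2$.

### D.1. Two lemmas

**Lemma 9 (Masking).** *Let $Q$ be a stationary chain with slack, of order less than $n$. Let $P,P'$ be mixtures of stationary laws with*
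$$|P(u)-P'(u)|\lesssim n^{-\alpha-1}Q(u)\quad\text{for all }u\in A^n.$$
*For large $n$ there is an admissible chain $Q'$ of order $n-1$ such that $P+Q=P'+Q'$ on $A^n$. Its kernel is uniformly within $O(n^{-\alpha-1})$ of that of $Q$.*

*Proof.* On $A^n$, $Q'=Q+P-P'$ is a positive probability measure whose first and last $n-1$ coordinates have the same law. It therefore extends to a stationary chain with kernel $Q'(ua)/Q'(u)$, $u\in A^{n-1}$. Since $Q'/Q=1+O(n^{-\alpha-1})$, the two kernels differ by $O(n^{-\alpha-1})$. The slack absorbs this difference, because $\gamma_k\ge\Gamma n^{-\alpha}$ for $k<n$. ∎

The domination in Lemma 9 must hold for every string, including very unlikely ones. We obtain it from renewal processes that favor long runs of zeros at a negligible cost to all other strings.

For $0<\theta\le1/4$, a *$\theta$-profile* is a function $f$ on $\{0,1,\dots\}$ such that $f(s)=1$ for $s\le J$, and $1\le f(s+1)/f(s)\le\exp\theta$ for all $s$. Put
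$$\mathsf Hf(s)=(1-\beta)\sum_{i\ge0}\beta^if(s+i).$$
Let $P_f$ be the stationary renewal process whose nonzero symbols are independent and uniform on $A\setminus\{0\}$, and are separated by $s$ zeros with probability $(1-\beta)\beta^sf(s)/\mathsf Hf(0)$. The profile $f\equiv1$ gives the uniform i.i.d. process $P_1$.

For $u=0^{s_0}a_10^{s_1}\cdots a_r0^{s_r}\in A^n$, with $r\ge1$ and all $a_i\ne0$, define
$$\Phi_f(u)=\mathsf Hf(s_0)\,f(s_1)\cdots f(s_{r-1})\,\mathsf Hf(s_r).$$
Also put $\Phi_f(0^n)=\mathsf H^2f(n)$.

**Lemma 10.** *For a $\theta$-profile $f$, uniformly in $u\in A^n$,*
$$P_f(u)=\beta^n\Phi_f(u)\big(1+O(n^{-\alpha-1})\big).\tag{D.1}$$
*If $x$ ends in exactly $s$ zeros, then*
$$p_f(0|x)=\beta\,\mathsf Hf(s+1)/\mathsf Hf(s).\tag{D.2}$$
*Suppose also that $k\ge J$, $\theta\le\gamma_k/2$, and $f(s+1)/f(s)$ is constant for $s\ge k$. Then, for large $n$, $P_f$ has order at most $k$ and has slack.*

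*Proof.* A run has at least $s$ zeros with probability $\beta^s\mathsf Hf(s)/\mathsf Hf(0)$. This gives (D.2), and shows that nonzero symbols have intensity $(1-\beta)\mathsf Hf(0)/\mathsf H^2f(0)$. Multiplying this intensity by the probabilities of the runs and of the labels $a_i$ gives
$$P_f(u)=\frac{\beta^n\Phi_f(u)}{\mathsf H^2f(0)\,(\mathsf Hf(0))^r}.$$
Summing over the position of the last nonzero symbol before the sample gives the same formula, with $r=0$, for $u=0^n$. Both $\mathsf Hf(0)$ and $\mathsf H^2f(0)$ equal $1+O(J\beta^J)$. Since $nJ\beta^J\le Jn^{-\alpha-2}$, (D.1) follows.

By (D.2), $\beta\le p_f(0|x)\le\beta\exp\theta\le\beta+\theta$, and the other symbols share the remaining mass equally. Under the last hypothesis, (D.2) is constant for $s\ge k$. So the continuity rates are at most $\theta\le\gamma_k/2$ below depth $k$, and vanish from depth $k$ on. The kernel is at least $\beta-\theta$, and $\theta\le\gamma_J/2$ tends to zero. ∎

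In both constructions below, $x$ is a past ending in $10^k$ and $x'$ is the past consisting of zeros.

### D.2. Proof of part 1

Take
$$\theta=\gamma_J/2,\qquad k=J+\lceil(\alpha+2)\theta^{-1}\log n\rceil\asymp(\log n)^{1+\alpha},\qquad d=\gamma_{k+1}/2,$$
and the profiles
$$g(s)=\exp\{\theta(s-J)_+\},\qquad f(s)=1+d\,1\{s>k\}.$$
Here $g$ is a $\theta$-profile and $f$ is a $d$-profile. By Lemma 10, $Q=P_g$ and $P_f$ have slack, with orders at most $J$ and $k+1$.

Pointwise, $1\le f\le g$ and $f-1\le n^{-\alpha-2}g$. The operator $\mathsf H$ preserves these inequalities. Telescoping over the at most $n+1$ factors of $\Phi$ gives
$$0\le\Phi_f-\Phi_1\le(n+1)\,n^{-\alpha-2}\,\Phi_g.$$
By (D.1), Lemma 9 applies to $P=P_1$ and $P'=P_f$. Let $\nu_0$ give equal weight to $P_1$ and $Q$, and let $\nu_1$ give equal weight to $P_f$ and $Q'$. These populations induce the same law on $A^n$.

We have ${\rm eff}=0$ for $P_1$ and $Q$, and ${\rm eff}=O(n^{-\alpha-1})$ for $Q'$. By (D.2),
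$${\rm eff}(p_f)=\frac{\beta(1-\beta)d}{1+\beta d}\asymp(\log n)^{-\alpha(1+\alpha)}.$$

### D.3. Proof of part 2

Now take $k=3J$, $\theta=\gamma_{k+1}/2$ and $R=\exp(\theta J)$. Define $g$ and $Q$ as before, with this value of $\theta$. Since $\alpha<1$, we have $\log R\asymp(\log n)^{1-\alpha}$, so $R-1>9(J+2)^2$ for large $n$.

No polynomial of degree $J+2$ approximates $1/v$ within $1/8$ on $[1,R]$. Such a polynomial would decrease by at least $1/4$ between $1$ and $2$. But by Markov's inequality for polynomials, its derivative would be at most $\frac94(J+2)^2/(R-1)<\frac14$ in absolute value. By Hahn–Banach duality, there are thus probability measures $\mu_0,\mu_1$ on $[1,R]$ whose moments agree up to order $J+2$, while
$$\int v^{-1}\,d(\mu_1-\mu_0)\ge1/4.\tag{D.3}$$

Put $F(s)=\exp\{\theta(\min\{s,k\}-2J)_+\}$. For $v\in[1,R]$, let
$$f_v(s)=1+\frac{v-1}{R-1}\,(F(s)-1)+\theta\,1\{s>k\}.$$
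Up to $s=k$ this is a convex combination of the $\theta$-profiles $1$ and $F$. It then rises from $v$ to $v+\theta$ and stays constant. So $f_v$ is a $\theta$-profile, and $P_{f_v}$ is admissible. Moreover, $f_v\le g$ everywhere, $f_v(s)=1$ for $s\le2J$, and $f_v(s)\le g(s)/R$ for $s>2J$.

Fix $u\in A^n$, and let $N$ be the number of its interior runs $s_1,\dots,s_{r-1}$ that exceed $2J$. Since $f_v$ is affine in $v$, $\Phi_{f_v}(u)$ is a polynomial in $v$ of degree at most $N+2$. There are two cases.

- If $N\le J$, its integrals against $\mu_0$ and $\mu_1$ are equal.
- If $N>J$, then $\Phi_{f_v}(u)\le2^{-J}\Phi_g(u)\le n^{-\alpha-3}\Phi_g(u)$ for all $v$.

In both cases $\Phi_{f_v}(u)\le\Phi_g(u)$, which controls the error term in (D.1). So Lemma 9 applies to $P=\int P_{f_v}\,d\mu_0$ and $P'=\int P_{f_v}\,d\mu_1$.

Let $\nu_0$ choose $Q$ with probability $1/2$, and otherwise $P_{f_v}$ with $v\sim\mu_0$. Define $\nu_1$ in the same way from $Q'$ and $\mu_1$. The two populations induce the same law on $A^n$. By (D.2),
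$${\rm eff}(p_{f_v})=\frac{\beta(1-\beta)\theta}{v+\beta\theta}=\beta(1-\beta)\,\theta\,\big(v^{-1}+O(\theta)\big).$$
The effects of $Q$ and $Q'$ are $0$ and $O(n^{-\alpha-1})$. By (D.3), the mean effects differ by at least a constant times $\theta\asymp(\log n)^{-\alpha}$. ∎
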